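# Any Learner Can Be Made Robust to Untrusted Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data is often collected from many sources of unknown quality, while only a small reference dataset can be trusted. Existing guarantees either restrict the model class or need a reference dataset that grows with the number of sources. We show that neither is necessary. Suppose that $k$ of $N$ sources are honest, and let $\Lambda=\frac1k\log\binom Nk\le\log(eN/k)$. For *every* learning algorithm, $n$ trusted examples suffice to match, up to $\sqrt{\Lambda/(2\rho n)}$, the risk it attains when trained on a $1-\rho$ fraction of the honest sources. For the logarithmic loss the gap is $\Lambda/(\rho n)$. The honest sources may be a small minority and may be far from the target, provided that they are exchangeable with it. We prove that both bounds are asymptotically optimal, including their leading constants. The guarantees require that the adversary does not see the honest examples. Without this condition, the reference dataset must grow linearly with $N$.

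## 1 Introduction

A practitioner who needs a large training set can obtain one from outside providers, but can check only a small part of it. Some providers will supply useful data. Others will supply data that is irrelevant, faulty or malicious, and they may be in the majority.

Konstantinov and Lampert (2019) proposed to resolve this with a small trusted reference dataset. They measure the discrepancy between each source and the reference, and weight the sources accordingly. They close by asking how the benefit depends on the size of the reference dataset. Estimating discrepancies is an obstacle here: if the model can fit arbitrary labels on both samples, every source has maximal empirical discrepancy, clean or not. Later guarantees rely on uniform convergence, on a specific statistical model, or on a reference dataset large enough to compare all combinations of sources.

In this paper we ask what it costs to make *an arbitrary learning algorithm* robust. The benchmark is the actual risk of that algorithm when it is told which sources are honest. We show that the cost is governed by $\Lambda$, the number of nats per honest source needed to name the honest sources. It depends neither on the model nor, for a fixed honest fraction, on the number of sources.

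The idea is to *let the sources validate models for one another*. Every group of sources proposes a model, but may advise only its own members. A group whose advice is good gains weight, so the honest parties are served well on average. We then enter the reference dataset as one more anonymous party. By symmetry, it is served as well as the average honest party.

We complement this with lower bounds that match the leading constants, and we show that keeping the honest data private is essential. All results are statistical: our reductions call the given learner exponentially many times.

## 2 Related work

Learning from untrusted batches was introduced by Qiao and Valiant (2018) for discrete distributions. Konstantinov et al. (2020) treat classes with uniform convergence under an honest majority. For VC classes and a corrupted fraction $\beta\le0.4$, Jain and Orlitsky (2020) obtain excess risk $O(\beta\sqrt{\log(1/\beta)/m})$ from sufficiently many sources of size $m$. These results tolerate an adversary who sees the honest data, and have a better dependence on small $\beta$ than ours. Theorems 3 and 4 show that neither feature extends to our benchmark.

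Charikar et al. (2017) introduced the use of a few verified examples against a corrupted majority. Batch versions are known for linear regression (Das et al., 2023; Diakonikolas et al., 2025), and Tian et al. (2026) study contamination together with heterogeneity in multi-task estimation. The closest method that applies to arbitrary learners is that of Mansour et al. (2021). It trains on many weightings and compares them on the reference dataset, at a cost of $\tilde O(\sqrt{N/n})$. Restricted to subsets of size $k$, it costs $O(\sqrt{k\Lambda/n})$. We need a factor of order $k$ fewer trusted examples.

Our aggregation rule is the specialists algorithm of Freund et al. (1997). Koolen et al. (2012) use specialists indexed by sets of tasks. Closest in spirit is Christiano (2016), who, following Awerbuch and Kleinberg (2008), bounds the *total* online regret of every group of users against what the group could achieve alone. Lemma 1 is a bound of this known kind. Our contributions are its conversion into guarantees for a single target with a small reference dataset, and the lower bounds.

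The proof of Theorem 4 uses standard threshold arguments from channel coding (Verdú and Han, 1994). A similar entropy penalty appears in many-access channels (Chen et al., 2017). Theorem 3 adapts an idea of Ben-David et al. (2023) and Lechner et al. (2025) from distribution learning, in which rare examples describe the whole distribution.

## 3 Robust learning with an arbitrary learner

### 3.1 Theory

**Setup.** There are $N$ source datasets $S_1,\dots,S_N$ of $m$ examples each, and a reference dataset $S_T=(z_{T,1},\dots,z_{T,n})$. Predictors belong to a convex set $\mathcal H$, which can always be arranged by allowing randomized predictors. We consider two kinds of loss $L(h,z)$, each with a price function $\Phi$. Logarithms are natural.

* *Bounded:* $L\in[0,1]$ is convex in $h$, and $\Phi(x)=\sqrt{x/2}$. This covers every $[0,1]$-valued loss of a randomized predictor.
* *Exp-concave:* $e^{-\eta L(h,z)}$ is concave in $h$, and $\Phi(x)=x/\eta$. This covers the logarithmic loss, with $\eta=1$. We assume that the trained models have losses bounded by some constant, which does not enter the results.

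Let $1\le k<N$. A set $G$ of $k$ sources is *honest*, with distributions $(\mathcal D_i)_{i\in G}$ and target $\mathcal D_T$, if the following holds. Given these distributions and the datasets outside $G$, the datasets $S_T$ and $(S_i)_{i\in G}$ are independent i.i.d. samples from them. The other datasets are unrestricted. In particular, they may be crafted with knowledge of $G$ and of our algorithm. We write $\epsilon_T$ and $\epsilon_i$ for the risks under $\mathcal D_T$ and $\mathcal D_i$, and put

$$\Lambda=\frac1k\log\binom Nk,\qquad\text{so that}\qquad \log\frac Nk\le\Lambda\le\log\frac{eN}k .$$

A *learner* $A$ maps a collection of datasets $S_V=(S_i)_{i\in V}$ to a predictor $A(S_V)$. We also allow it to adapt to examples from the task at hand, and then write $A(S_V;z_1,\dots,z_{t-1})$. Nothing else is assumed about $A$. If it is randomized, we condition on its seed.

**Sources that are peers of the target.** We call the honest sources *peers* if the $k+1$ distributions $\mathcal D_T,(\mathcal D_i)_{i\in G}$ are exchangeable, conditionally on the datasets outside $G$. This holds when they all equal one fixed distribution. It also holds when they are drawn from a common environment (Baxter, 2000), however diverse. The product review experiment of Konstantinov and Lampert (2019) has this form: the target is a random book, and the useful sources are other random books.

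Let $G'$ contain each member of $G$ independently with probability $1-\rho$, and define

$$R_A(\rho)=\frac1n\sum_{t=1}^n\mathbb E\,\epsilon_T\big(A(S_{G'};z_{T,1},\dots,z_{T,t-1})\big).$$

For a learner that does not adapt, this is simply $\mathbb E\,\epsilon_T(A(S_{G'}))$.

**Theorem 1.** *Let $n\le m$ and $\rho\in(0,1]$. For every learner $A$ and every set $G$ of $k$ peers, the output of Algorithm 1 satisfies*

$$\mathbb E\,\epsilon_T(\hat h)\le R_A(\rho)+\Phi\Big(\frac{\Lambda}{\rho n}\Big).$$

The bound contains no complexity measure and no distance between distributions. For example, suppose that one source in ten is a peer. Then $n=1322$ trusted examples suffice to come within $0.05$ of the classification error that $A$ attains on a random half of the peers, for any model and any $N$.

**Sources with arbitrary distributions.** Now let the distributions be fixed and unrelated, and let

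$$d_{\mathcal H}(\mathcal D_i,\mathcal D_T)=\sup_{h\in\mathcal H}|\epsilon_i(h)-\epsilon_T(h)|$$

be the discrepancy. This includes the model of Konstantinov and Lampert (2019), in which every set of sources is honest in our sense. Let $S_i'$ consist of the first $m-b$ examples of $S_i$.

**Theorem 2.** *Let $1\le b\le m$. For every learner $A$ and every honest set $G$ of size $k$, the output of Algorithm 2 satisfies*

$$\mathbb E\,\epsilon_T(\hat h)\le \mathbb E\,\epsilon_T\big(A(S'_G)\big)+\frac2k\sum_{i\in G}d_{\mathcal H}(\mathcal D_i,\mathcal D_T)+\Phi\Big(\frac\Lambda b\Big)+\Phi\Big(\frac{\log(N/k)}n\Big).$$

The algorithm attains this bound for the best $G$ without estimating any discrepancy. Knowledge of $k$ is needed only for the sharp constants.

**Proposition 1.** *Both algorithms have versions that do not use $k$. For every $k$, they satisfy the same bounds with $\Phi$ replaced by $3\Phi$, and with $\Lambda$ and $\log(N/k)$ replaced by $2+\log(N/k)$.*

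Proofs are given in Appendix A. Taking $b=m/2$ in Theorem 2 shows that whatever can be learned from clean data can be learned from small untrusted sources.

**Corollary 1.** *Let the loss be bounded. Suppose that $A$ has expected excess risk at most $\varepsilon$ whenever it receives at least $s$ examples from $\mathcal D_T$, and that $k$ honest sources have distribution $\mathcal D_T$. If $m$ is even and*

$$km\ge2s,\qquad m\ge\frac{\Lambda}{\varepsilon^2},\qquad n\ge\frac{\log(N/k)}{2\varepsilon^2},$$

*then Algorithm 2 has expected excess risk at most $3\varepsilon$.*

This covers learnable problems for which uniform convergence fails, such as stochastic convex optimization (Shalev-Shwartz et al., 2010), partial concept classes (Alon et al., 2021) and multiclass learning with infinitely many labels (Brukhim et al., 2022).

### 3.2 From bounds to algorithms

**Algorithm description.** Both algorithms use the following *aggregation rule with parameter $x$*. For a bounded loss, set $\eta=\sqrt{8x}$ and $c=\eta^2/8$. For an exp-concave loss, use its own $\eta$ and set $c=0$. In both cases

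$$x/\eta+c/\eta=\Phi(x).\tag{1}$$

The rule keeps a weight $w_e$ for each member $e$ of a finite set of *specialists*, starting from a prior $\pi$ that is uniform unless stated otherwise. At each step some specialists are *awake*, and each of these proposes a predictor $h_e$. The rule predicts with the $w$-weighted average $\bar h$ of the proposals. It then sees an example $z$ and updates the awake specialists only:

$$w_e\leftarrow w_e\exp\big(\eta\,[L(\bar h,z)-L(h_e,z)]-c\big).\tag{2}$$

> **Algorithm 1: validation by peers**
>
> 1. Call the reference dataset party $0$. Let $J$ consist of party $0$ and of each source independently with probability $\rho$.
> 2. Create a specialist for each $V\subseteq\{0,\dots,N\}$ of size $k+1$. Set $x=\Lambda/(\rho n)$.
> 3. Visit the parties of $J$ in uniformly random order. At party $i$, feed its first $n$ examples $z_{i,1},\dots,z_{i,n}$ to the rule. Before $z_{i,t}$, each specialist $V\ni i$ is awake and proposes $A(S_{V\setminus J};z_{i,1},\dots,z_{i,t-1})$. Let $h_{i,t}$ be the rule's prediction.
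> 4. Return $\hat h=\frac1n\sum_t h_{0,t}$.

> **Algorithm 2: personalize, then select**
>
> 1. Create a specialist for each $V\subseteq\{1,\dots,N\}$ of size $k$. It always proposes $A(S'_V)$. Set $x=\Lambda/b$.
> 2. For $i=1,\dots,N$, feed the last $b$ examples of $S_i$ to the rule, with the specialists $V\ni i$ awake. Let $h_i$ be the average of these $b$ predictions.
> 3. Run the rule afresh on $S_T$, with $h_1,\dots,h_N$ as specialists that are always awake and $x=\log(N/k)/n$. Return the average $\hat h$ of its predictions.

**Discussion.** Choosing among $\binom Nk$ models requires $k\Lambda$ nats of evidence. Ordinary validation takes all of it from the reference dataset. Our algorithms spread the requirement over the honest parties. Corrupted sources can move weight between the specialists that contain them. They cannot increase the total weight, and their examples never update the specialist consisting of the honest parties.

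### 3.3 The role of private data

Konstantinov and Lampert (2019) discuss the privacy of the sources as a constraint on the algorithm. For general learners, it is also what allows the reference dataset to be small. An adversary who has seen the honest examples can cause bad models to fit all of them, so that they no longer validate anything.

**Theorem 3.** *Fix $\beta\in(0,1/2]$. Let $N$ be sufficiently large, $k=\lceil(1-\beta)N\rceil$, $n\le\beta N/100$, and let $m$ be arbitrary. There are a family of binary classification tasks and a learner $A$ with the following properties.*

1. *On every task, $A$ has expected error at most $0.01$ when given at least $km/4$ clean examples.*
2. *Every procedure has expected error at least $0.49$ on some task, when $k$ sources sample from the target and the rest are chosen by an adversary who sees those samples but not $S_T$.*

The proof is in Appendix B. For fixed $\beta$ the linear dependence on $N$ is optimal, since validating all subsets on $S_T$ needs only $O(N/\varepsilon^2)$ examples.

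## 4 Lower bounds

We now show that the price terms in Theorems 1 and 2 have optimal leading constants. The hard instances are simple. The honest sources have exactly the target distribution, the other sources are i.i.d. samples, and $A$ is empirical risk minimization over single features.

Say that a price $P$ is *unavoidable* if there are a learner $A$ and a finite family of such instances on which every procedure, in the worst case, exceeds the expected risk of $A$ by at least $P$. The procedure may know $A$, $k$ and the family, and may return any predictor.

**Theorem 4.** *Consider binary labels with either the $0/1$ loss or the logarithmic loss. Fix $\delta>0$ and a sequence of parameter values.*

*(a) Suppose that $\limsup k/N<1$, $\limsup\rho<1$, and*

$$\Lambda/\rho\to\infty,\qquad \rho k\to\infty,\qquad \rho m/\Lambda\to\infty,\qquad n=o(\rho km).$$

*Then $(1-\delta)\Phi(\Lambda/(\rho m))$ is eventually unavoidable. This holds for the benchmark of Theorem 1, and for that of Theorem 2 with $b=\rho m$.*

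*(b) Suppose that $N/k\to\infty$ and $n/\log(N/k)\to\infty$, and that the benchmark is trained on at least $2n$ honest examples with probability tending to one. Then $(1-\delta)\Phi(\log(N/k)/n)$ is eventually unavoidable, however large $m$ is.*

The proof is in Appendix C. The condition $\Lambda/\rho\to\infty$ covers both the case where little data is withheld and the case where honest sources are rare.

When the reference dataset is as large as one source, part (a) matches Theorem 1 up to a factor $1+o(1)$. It also shows that enlarging the reference dataset does not reduce the worst-case price as long as $n=o(\rho km)$.

Part (b) and Theorem 2 quantify the trade-off that Konstantinov and Lampert asked about. Suppose that clean sources are rare and large, so that $b\gg n$. To come within a small $\varepsilon$ of an arbitrary learner that knows the clean sources,

$$n=(1+o(1))\,\frac{\log(N/k)}{2\varepsilon^2}$$

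trusted examples are necessary and sufficient for the $0/1$ loss. For the logarithmic loss the number is $(1+o(1))\log(N/k)/\varepsilon$.

## 5 Conclusion

Every learner can be made robust to untrusted sources, even when most of them are corrupted. The cost is set by the entropy of the honest set, and we determined it asymptotically, including the constant. Uniform convergence, an honest majority and closeness of the sources to the target can all be dispensed with, while privacy of the honest data cannot. Our reductions use exponentially many training runs. It remains open which practical learners admit the same guarantees efficiently.

## A Proofs of the upper bounds

The *regret* $r_e$ against a specialist $e$ is the sum of $L(\bar h,z)-L(h_e,z)$ over the steps at which $e$ is awake. Note that $L$ is convex in $h$ for both kinds of loss.

**Lemma 1.** *Let $F$ be a set of specialists with equal prior weights, each awake for exactly $q$ steps. For every sequence of examples and proposals,*

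$$\frac1{|F|}\sum_{e\in F}\frac{r_e}q\le\frac{\log(1/\pi(F))}{\eta q}+\frac c\eta .$$

*Proof.* At a given step, let $p_e$ be the normalized weights of the awake specialists. Then

$$\sum_ep_e\,e^{-\eta L(h_e,z)}\le e^{-\eta L(\bar h,z)+c}.$$

For a bounded loss this follows from Hoeffding's lemma and convexity. For an exp-concave loss it is Jensen's inequality. Hence the update (2) never increases the total weight. At the end, by Jensen's inequality,

$$1\ge\sum_{e\in F}\pi_e\,e^{\eta r_e-cq}\ge\pi(F)\exp\Big(\frac\eta{|F|}\sum_{e\in F}r_e-cq\Big).$$

Taking logarithms gives the claim. ∎

### A.1 Proof of Theorem 1

Condition on $J$ and on the datasets outside $G$. Put $V^*=G\cup\{0\}$ and $I=V^*\cap J$. For $i\in I$, define

$$X_i=\frac1n\sum_{t=1}^n\Big[L(h_{i,t},z_{i,t})-L\big(A(S_{G\setminus J};z_{i,1},\dots,z_{i,t-1}),z_{i,t}\big)\Big].$$

The specialist $V^*$ is awake for exactly $n|I|$ steps, and its regret is $n\sum_{i\in I}X_i$. Also,

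$$\log\binom{N+1}{k+1}=k\Lambda+\log\frac{N+1}{k+1}\le(k+1)\Lambda .$$

Lemma 1 with $F=\{V^*\}$ therefore gives

$$\frac1{|I|}\sum_{i\in I}X_i\le\frac{(k+1)\Lambda}{\eta n|I|}+\frac c\eta.\tag{3}$$

We claim that $\mathbb EX_i=\mathbb EX_0$ for every $i\in I$. The run is determined by the datasets outside $J$, the first $n$ examples of each party in $J$, and the visiting order. Exchange the examples of parties $0$ and $i$, and also their places in the order. This preserves the joint law of the input, because the honest distributions are exchangeable and the order is uniform and independent of the data.

Exchanging the names $0$ and $i$ also permutes the specialists. This permutation preserves the prior and each training set $V\setminus J$, and it fixes $V^*$. By induction over the steps, the new run is the old run with the two names exchanged. So $X_0$ in the new run equals $X_i$ in the old run, which proves the claim.

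It follows that the conditional expectation of $X_0$ is at most the right side of (3). Now average over $J$. Since $|I|-1$ is binomial with parameters $k$ and $\rho$,

$$\mathbb E\frac1{|I|}=\frac{1-(1-\rho)^{k+1}}{\rho(k+1)}\le\frac1{\rho(k+1)}.$$

By (1), we obtain $\mathbb EX_0\le\Phi(\Lambda/(\rho n))$.

Finally, both predictors in the $t$-th term of $X_0$ are formed before $z_{0,t}=z_{T,t}$ is read. Given the distributions and everything read so far, this example has law $\mathcal D_T$. Moreover, $G\setminus J$ has the law of $G'$. Thus

$$\mathbb EX_0=\frac1n\sum_t\mathbb E\,\epsilon_T(h_{0,t})-R_A(\rho)\ge\mathbb E\,\epsilon_T(\hat h)-R_A(\rho),$$

where the last step uses convexity. ∎

### A.2 Proof of Theorem 2

Condition on all the sets $S_i'$ and on the datasets outside $G$. This fixes every proposal in the first stage. The specialist $G$ is awake for $kb$ steps and has prior weight $e^{-k\Lambda}$. By Lemma 1 and (1), its regret per step is at most $\Phi(\Lambda/b)$.

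Each held-out example of a source $i\in G$ is a draw from $\mathcal D_i$, independent of the prediction made for it. Taking expectations and using convexity,

$$\frac1k\sum_{i\in G}\mathbb E\,\epsilon_i(h_i)\le\frac1k\sum_{i\in G}\mathbb E\,\epsilon_i(A(S'_G))+\Phi(\Lambda/b).\tag{4}$$

In the second stage, apply Lemma 1 with $F=G$, which has prior mass $k/N$. The reference examples are independent of $h_1,\dots,h_N$, so the same argument gives

$$\mathbb E\,\epsilon_T(\hat h)\le\frac1k\sum_{i\in G}\mathbb E\,\epsilon_T(h_i)+\Phi\big(\log(N/k)/n\big).\tag{5}$$

Replacing $\epsilon_i$ by $\epsilon_T$ changes each side of (4) by at most $\frac1k\sum_{i\in G}d_{\mathcal H}(\mathcal D_i,\mathcal D_T)$. Combining this with (5) proves the theorem. ∎

### A.3 Proof of Proposition 1

Let $N'=N+1$ in Algorithm 1 and $N'=N$ in Algorithm 2. Use all nonempty sets of parties as specialists, and give a set $V$ of size $j$ the prior weight $1/\big(j(j+1)\binom{N'}j\big)$. These weights sum to at most one. Since $\log(j(j+1))\le j$,

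$$\log(1/\pi_V)\le j\lambda_j,\qquad\text{where }\lambda_j=2+\log(N'/j).$$

For the honest specialist, $\lambda_j\le\lambda:=2+\log(N/k)$. For exp-concave losses the rule has no tuning parameter, and the proofs above apply directly.

For bounded losses, give each specialist its own rate $\eta_e$, a device also used by Blum and Mansour (2007). Average the proposals with weights $w_e\tanh\eta_e$, and use (2) with $\eta_e$ and $c_e=\eta_e^2/2$. For $u\in[-1,1]$,

$$e^{\eta_eu-\eta_e^2/2}\le\frac{\cosh\eta_e+u\sinh\eta_e}{\cosh\eta_e}=1+u\tanh\eta_e .$$

By convexity of the loss, the sum of $w_e\tanh(\eta_e)[L(\bar h,z)-L(h_e,z)]$ over awake specialists is at most zero. So the total weight does not increase, and Lemma 1 holds for every $F$ whose members share a rate.

Give sets of size $j$ the rate $\sqrt{2\lambda_j/(\rho n)}$ in Algorithm 1 and $\sqrt{2\lambda_j/b}$ in Algorithm 2. Priors and rates depend only on size, so the symmetry argument is unchanged. The resulting terms are at most $2\Phi(\lambda/(\rho n))$ and $2\Phi(\lambda/b)$.

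In the second stage of Algorithm 2, use copies $(i,l)$ of $h_i$ for $1\le l\le\lfloor\log N\rfloor+1$, with prior $1/(Nl(l+1))$ and rate $2\sqrt{l/n}$. Take $l=\lfloor\log(N/k)\rfloor+1$ and $F=G\times\{l\}$. Then $\log(1/\pi(F))\le2l$, and Lemma 1 gives the term $2\sqrt{l/n}\le3\Phi(\lambda/n)$. ∎

## B Proof of Theorem 3

All limits are as $N\to\infty$, uniformly in $m$. Put $r=\lfloor\beta N/40\rfloor$, $p=\beta/(2m)$ and $K=100Nm$. Vector arithmetic is over $\mathbb F_2$.

**The tasks.** Each function $\phi:[K]\to\mathbb F_2^r$ defines a distribution $\mathcal D_\phi$. An input consists of independent uniform $u\in[K]$ and $a\in\mathbb F_2^r$ and, independently with probability $p$, a *tag*. The tag contains a uniform $g\in\mathbb F_2^r$ and the whole function $\langle g,\phi(\cdot)\rangle$. The label is $\langle a,\phi(u)\rangle$.

The learner $A$ solves for $\phi$ from the tags. Among at least $km/4$ examples, the number of tags is binomial with mean at least $\beta N/16$. It is therefore at least $2r$ with probability $1-o(1)$. In that case the vectors $g$ span $\mathbb F_2^r$ with probability at least $1-2^{-r}$, and $A$ makes no errors. This proves the first claim.

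**The attack.** We generate the task and the data jointly. Draw a function $\phi_0$ and a vector $\tau\in\mathbb F_2^r$ uniformly and independently. For each of the $Nm$ source positions, independently draw uniform $u$ and $a$ and, with probability $2p/(1+p)$, a uniform pair $(g,e)\in\mathbb F_2^r\times\mathbb F_2$. Let $\mu:[K]\to\mathbb F_2$ be the indicator of the points $u$ that were never drawn.

Publish each example with the label $\langle a,\phi_0(u)\rangle$. If it has a pair $(g,e)$, give it the tag $(g,\langle g,\phi_0(\cdot)\rangle+e\mu(\cdot))$. The published data is independent of $\tau$. Define the true task by

$$\phi(u)=\phi_0(u)+\mu(u)\tau,$$

and draw $S_T$ from $\mathcal D_\phi$.

Call a source *consistent* if all its pairs satisfy $e=\langle g,\tau\rangle$. Given $\tau$, the sources are consistent independently, each with probability $(1+p)^{-m}\ge1-\beta/2$. So with probability $1-o(1)$ at least $k$ are consistent. On this event, let $G$ be the first $k$ of them.

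Condition on $\tau$ and on the set of consistent sources. The positions of a consistent source are independent. Each has uniform $u$ and $a$, and carries a uniform $g$ with probability exactly $p$. The function $\phi$ is uniform and independent of all these draws, because $\phi_0$ is. The labels equal $\langle a,\phi(u)\rangle$, since $\mu(u)=0$. The tags contain $\langle g,\phi(\cdot)\rangle$, since $e=\langle g,\tau\rangle$.

Hence, given $(\phi,G)$, the sources in $G$ are i.i.d. samples from $\mathcal D_\phi$. An adversary who knows $\phi$, $G$ and these samples can draw the other sources from their conditional law, without seeing $S_T$.

**The error.** Consider the experiment without conditioning on consistency. Reveal $\phi_0$ and all source draws to the procedure. Each reference example additionally reveals at most two linear functions of $\tau$, namely $\langle a,\tau\rangle$ and $\langle g,\tau\rangle$.

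A test point has $\mu(u)=1$ with probability at least $0.99$. Its vector $a$ lies outside the span of the revealed vectors with probability at least $1-2^{2n-r}=1-o(1)$. When both events hold, its label is uniform given everything the procedure knows. So the expected error is at least $0.495-o(1)$. Conditioning on the existence of $G$ changes this by $o(1)$, and averaging gives a fixed $(\phi,G)$ with error at least $0.49$. ∎

## C Proof of Theorem 4

### C.1 Selecting one feature

Let $x$ be uniform on $\{\pm1\}^M$ and let $0<\gamma\le1/4$. For $\theta\in[M]$, define $P_\theta(y\mid x)=\frac12+\gamma yx_\theta$ for $y\in\{\pm1\}$. Under $P_0$, the label is uniform and independent of $x$. The likelihood ratio of one example is $\omega_\theta=1+2\gamma yx_\theta$. Put $\iota=\mathbb E_\theta\log\omega_\theta$. We use three estimates:

$$2\gamma^2\le\iota\le2\gamma^2(1+\gamma^2),\qquad \operatorname{Var}_\theta(\log\omega_\theta)\le3\iota,\qquad \mathbb E_0\,\omega_\theta^{1/2}=\mathbb E_\theta\,\omega_\theta^{-1/2}\le e^{-\iota/6}.\tag{6}$$

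The first follows from $\iota=\sum_{j\ge1}(2\gamma)^{2j}/(2j(2j-1))$. For the second, the variance is at most $\operatorname{artanh}^2(2\gamma)\le(2.2\gamma)^2$. For the third, the square of the expectation is $\frac12(1+\sqrt{1-4\gamma^2})\le1-\gamma^2\le e^{-\iota/3}$.

The learner $A$ takes its first $s$ training examples and finds a feature $\hat\theta$ that agrees with the most labels, which also maximizes the likelihood. It predicts $x_{\hat\theta}$ for the $0/1$ loss and $P_{\hat\theta}(\cdot\mid x)$ for the logarithmic loss. With fewer than $s$ examples, it picks $\hat\theta=1$.

Under $P_\theta$, the likelihood ratio of every other feature has mean one. Given $s$ examples, Chebyshev's and Markov's inequalities therefore show that for every $a>0$,

$$\Pr(\hat\theta\ne\theta)\le 3s\iota/a^2+Me^{-s\iota+a}.\tag{7}$$

**Lemma 2.** *Let the target be $P_\theta$, with $\theta$ uniform. Let $W_\theta$ be the density of all data given $\theta$, relative to a probability measure $Q$ that does not depend on $\theta$. Suppose that $\iota\to0$, that $\Pr(\hat\theta\ne\theta)\to0$, and that for some thresholds $v$,*

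$$\Pr(\log W_\theta>v)\to0\qquad\text{and}\qquad e^v/M\to0.$$

*Then the expected risk of every procedure exceeds that of $A$ by at least $(1-o(1))\Phi(\iota)$.*

*Proof.* Let $w\in[0,1]^M$ be the posterior of $\theta$. Then

$$\mathbb E\|w\|_2^2=\mathbb Ew_\theta\le\Pr(\log W_\theta>v)+\frac1M\sum_{j=1}^M\mathbb E_Q[e^vw_j]=o(1).$$

Given the data, a test example satisfies $\mathbb E[y\mid x]=2\gamma\langle w,x\rangle$, and $\mathbb E_x\langle w,x\rangle^2=\|w\|_2^2$.

For the $0/1$ loss, every procedure thus has risk at least $\frac12-\gamma\,\mathbb E\|w\|_2=\frac12-o(\gamma)$. The risk of $A$ is $\frac12-(1-o(1))\gamma$, and $\gamma\sim\sqrt{\iota/2}$ by (6).

For the logarithmic loss, a sign with mean $u$ has entropy at least $\log2-u^2$. So every procedure has risk at least $\log2-4\gamma^2\mathbb E\|w\|_2^2=\log2-o(\iota)$. The risk of $A$ is $\log2-\iota$ if $\hat\theta=\theta$, and $\log2-\frac12\log(1-4\gamma^2)\le\log2+2\iota$ otherwise. Its expectation is $\log2-(1-o(1))\iota$. ∎

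### C.2 Proof of part (a)

Put $B=k\Lambda=\log\binom Nk$. The assumptions imply that $\Lambda$ is bounded away from zero and that $\rho B\to\infty$. Fix $\kappa\in(0,1/16)$ small enough that eventually $\rho\le1-8\kappa$. Choose

$$\iota=\frac{(1-8\kappa)\Lambda}{\rho m},\qquad s=\lceil(1-\rho-\kappa\rho)km\rceil,\qquad M=\lfloor e^{s\iota-2\kappa B}\rfloor .$$

Since $\iota\to0$, a corresponding $\gamma\le1/4$ exists. Also $3\kappa B\le s\iota\le B/\rho$, so $M\to\infty$.

Draw $\theta$ and $G$ uniformly and independently. The reference dataset and the sources in $G$ sample from $P_\theta$. The other sources sample from $P_0$.

**The learner succeeds on the honest data.** The benchmark of Theorem 2 has at least $s$ training examples. That of Theorem 1 does so with probability $1-o(1)$, because $\rho k\to\infty$. By (7) with $a=\kappa B$,

$$\Pr(\hat\theta\ne\theta)\le o(1)+\frac3{\kappa^2\rho B}+e^{-\kappa B}\to0.$$

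**The untrusted data does not reveal $\theta$.** Let $Q$ draw every example from $P_0$. Let $Y_T$ and $Y_i$ be the products of $\omega_\theta$ over $S_T$ and $S_i$. Averaging over the possible honest sets gives

$$W_\theta=e^{-B}\,Y_T\sum_{|V|=k}\prod_{i\in V}Y_i=e^{-B}\,Y_T\Big(\prod_{i\in G}Y_i\Big)\,U,$$

where

$$U=\sum_{|V|=k}\ \prod_{i\in V\setminus G}Y_i\prod_{i\in G\setminus V}Y_i^{-1}\ \ge1 .$$

We first show that $\mathbb E\log U=o(B)$. Put $t=N/k$. Since $|V\setminus G|=|G\setminus V|$, expanding the product shows that

$$U\le\prod_{i\in G}(1+t/Y_i)\prod_{i\notin G}(1+Y_i/t).$$

By passing to subsequences, it suffices to treat two cases.

* *Suppose that $\rho\to0$.* Use $\log(1+u)\le\sqrt u$, the last estimate in (6), $t\le e^\Lambda$ and $m\iota\ge\Lambda/(2\rho)$. These give
$$\mathbb E\log U\le2k\sqrt t\,e^{-m\iota/6}\le2k\,e^{\Lambda/2-\Lambda/(12\rho)}=o(k)=o(B).$$

* *Suppose that $\rho$ is bounded away from zero*, so that $\Lambda\to\infty$. The factors outside $G$ contribute at most $N/t=k$, because each has $\mathbb EY_i=1$. For $i\in G$, the inequality $\log t\le\Lambda\le m\iota$ gives $\log(1+t/Y_i)\le\log2+|\log Y_i-m\iota|$. By (6),
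$$\mathbb E\log U\le k\big(1+\log2+\sqrt{3m\iota}\big)=O(k\sqrt\Lambda)=o(B).$$

Since $\log U\ge0$, Markov's inequality gives $\log U\le\kappa B$ with probability $1-o(1)$.

Next, $\log(Y_T\prod_{i\in G}Y_i)$ has mean $(km+n)\iota$ and variance $O(B/\rho)=o(B^2)$. It therefore exceeds its mean by $\kappa B$ with probability $o(1)$. Eventually $n\le\kappa\rho km$, and then

$$(km+n-s)\iota\le(1+2\kappa)(1-8\kappa)B\le(1-6\kappa)B.$$

Altogether, with probability $1-o(1)$,

$$\log W_\theta\le-B+s\iota+(1-6\kappa)B+2\kappa B=s\iota-4\kappa B=:v .$$

Also $e^v/M\le2e^{-2\kappa B}\to0$. Lemma 2 gives an average excess risk of at least $(1-o(1))\Phi(\iota)$, and some fixed $(\theta,G)$ attains at least the average. Choosing $\kappa$ small in terms of $\delta$ completes the proof. ∎

### C.3 Proof of part (b)

Let $M=\lfloor N/k\rfloor$, and form $M$ disjoint blocks of $k$ sources. Block $j$ samples from $P_j$, and any remaining sources sample from $P_0$. The target is $P_\theta$ for a uniform $\theta$, and $G$ is block $\theta$. The law of the source data does not depend on $\theta$, so we may take $W_\theta$ to be the likelihood ratio of the reference dataset alone.

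Fix $\kappa\in(0,1/8)$, and set $\iota=(1-2\kappa)(\log M)/n$ and $s=2n$. Then $\iota\to0$ and $\frac32\log M\le s\iota\le2\log M$. By (7) with $a=\frac14\log M$, the learner finds $\theta$ with probability $1-o(1)$.

For $v=(1-\kappa)\log M$, Chebyshev's inequality gives

$$\Pr(\log W_\theta>v)\le\frac3{\kappa^2\log M}\to0,$$

and $e^v/M=M^{-\kappa}\to0$. Since $\log M\sim\log(N/k)$, Lemma 2 with sufficiently small $\kappa$ proves the claim. ∎
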